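# The optimal time exponent of a class of memoryless algorithms for strictly feasible convex feasibility problems on directed graphs

Claude

*Autonomous unpublished manuscript*

Dear editor,

A convex feasibility problem (CFP) can be solved over a network by adding a local correction to a consensus coupling. In [1, 2], projections were used in this way to reach an intersection of convex sets. In [3], Lu, Jing and Wang also treated convex inequalities. Their algorithms have constant parameters, couple the agents through relative states, and converge from any initial state on every strongly connected directed graph, balanced or not. A general convergence theory can be found in [4].

On unbalanced graphs, however, equal-weight averaging can take time exponential in the number $n$ of agents; see [5] and the references therein. In [6], linear time was achieved for unconstrained consensus by using extra variables and a round counter. In [7], a lower bound of order $n^2$ was obtained for smooth memoryless averaging by linearizing at consensus, an argument that does not apply at a fixed absolute accuracy. In [8], the consensus step of an optimization method was allowed to choose any point of a shrunken bounding box of the neighbors, without an improved rate guarantee.

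This study keeps the local corrections of [3] and determines how much can be gained by changing the coupling. We consider CFPs in $\mathbb R^m$, $m\ge2$, whose solution set contains a ball of small radius $\varepsilon$, and we require accuracy $\varepsilon$. Among the static relative-state couplings of Assumption 2 below, the best worst-case time for $n\ge\varepsilon^{-2m}$ is
$$n^{\Theta(\varepsilon^{1-m})}.$$
Thus, for fixed $m$ and $\varepsilon$, exponential time can be reduced to polynomial time without memory or clocks. The degree of the polynomial has the order of the covering number of the unit sphere. We also show that the improvement cannot be obtained within this class from continuous nonnegative state-dependent weights, which steer each agent toward the convex hull of its neighbors as in [9].

Let $B(z,r)$ denote a closed Euclidean ball, $P_X$ the projection onto a closed convex set $X$, and $a^+=\max(a,0)$. Consider $n\ge2$ agents on a fixed strongly connected directed graph without self-loops. Agent $i$ knows a closed convex set $X_i\subset\mathbb R^m$ and a convex function $g_i:\mathbb R^m\to\mathbb R$. The CFP is
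$$g_i(x)\le0,\quad x\in X_i,\qquad i=1,\dots,n,\tag{1}$$
and its solution set is $X^*$.

Each agent lists its in-neighbors $N_i$ in a fixed order that the designer does not control. A *coupling* is a family $f$ of maps $f_k:(\mathbb R^m)^k\to\mathbb R^m$, shared by all agents, which may depend on $n$ and $\varepsilon$. Write
$$\chi_i=f_{|N_i|}\big((x_j-x_i)_{j\in N_i}\big),\qquad r_i(x)=x-P_{X_i}(x),\qquad s_i(x)\in\partial g_i^+(x).$$
The continuous-time system is
$$\dot x_i=\chi_i+\phi_i,\qquad \phi_i=-\tau\big(r_i(x_i)+s_i(x_i)\big),\tag{2}$$
understood as a differential inclusion. The discrete-time system is
$$y_i=x_i(t)+\tfrac12\chi_i,\qquad x_i(t+1)=y_i+\phi_i,\qquad \phi_i=-\frac{\beta\xi_i}{2\zeta_i}(r_i+s_i).\tag{3}$$
In (3), $r_i$, $s_i$, $\xi_i=\frac12\|r_i\|^2+g_i^+$ and $\zeta_i=\|r_i\|^2+\|s_i\|^2$ are evaluated at $y_i$, and $\phi_i=0$ if $\zeta_i=0$.

The terms $\phi_i$ are those of [3], with $\tau>0$ and $0<\beta<2$ fixed. The positive constants $c,C,\varepsilon_0,n_0$, and their subscripted variants, depend only on $m,\tau,\beta$.

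**Assumption 1.** There is a point $z$, unknown to the agents, such that $B(z,\varepsilon)\subset X^*$, all initial states lie in $B(z,1)$, and all subgradients of the $g_i$ have norm at most 1 on $B(z,2)$.

Any solvable CFP satisfies this assumption once it is rescaled and each constraint is relaxed by $\varepsilon$.

A state is an *$\varepsilon$-solution* if $\|x_i-x_j\|$, $\|r_i(x_i)\|$ and $g_i(x_i)$ are at most $\varepsilon$ for all $i,j$. Let $T_f(n,\varepsilon)$ be the supremum of the total time spent outside the set of $\varepsilon$-solutions, over all graphs, problems and trajectories satisfying Assumption 1. Every result below holds for both (2) and (3).

**Assumption 2.** For every $d\in\mathbb R^m$:

(a) $f_1(d)=\gamma(d)d$ with $0\le\gamma(d)\le1$;

(b) there is a point $R(d)$, within distance $\|d\|$ of both $0$ and $d$, such that $f_2(-R(d),d-R(d))=0$.

In words, an agent with one neighbor is pulled straight toward it, and an agent with two neighbors has a rest point near them. No continuity or symmetry is required, and $f_3,f_4,\dots$ are arbitrary.

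To obtain polynomial time, the following coupling is proposed. Let $L=\lceil8\sqrt m/\varepsilon\rceil$. Let $v_1,\dots,v_K$ be the vectors $a/\|a\|$ with $a\in\mathbb Z^m$ and $\|a\|_\infty=L$, so that $K\le C\varepsilon^{1-m}$. For a sufficiently small constant $c_0$, set
$$\eta=c_0n^{-3},\qquad \Lambda=(m+1)\sqrt m\,(\sqrt mL)^m,\qquad \delta_k=c_0\varepsilon^5(\eta/\Lambda)^{k-1}.$$
For a finite list $S$ of points, let $U_k$ be the maximum of $\langle v_k,\cdot\rangle$ on $S$, and let $W_k$ be its maximum minus its minimum. Define
$$\begin{cases}q_k=\big(\min(W_k,\delta_k)-\eta\delta_k\big)^+,\\ \Pi(S)=\{x:\langle v_k,x\rangle\le U_k-q_k,\ k=1,\dots,K\},\\ f^*(S)=P_{\Pi(S)}(\text{mean of }S).\end{cases}\tag{4}$$

Each direction has its own length scale $\delta_k$. On that scale, a displacement along $-v_k$ crosses a link with a loss of only $\eta\delta_k$. Passing on an extreme value with a small decrement is an idea from dynamic max-consensus [10]. The separation of scales lets a single state vector do this in all $K$ directions at once.

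**Theorem 1.** Let $m\ge1$, $n\ge2$, $0<\varepsilon\le1/2$ and $\beta\le1$. The coupling (4) is well defined, satisfies Assumption 2, and is Lipschitz with a constant independent of $n$. Moreover,
$$T_{f^*}(n,\varepsilon)\le(n/\varepsilon)^{C\varepsilon^{1-m}}.$$

**Theorem 2.** Let $m\ge2$, $\varepsilon\le\varepsilon_0$ and $n\ge3\varepsilon^{-m}$. Every coupling satisfying Assumption 2 has
$$T_f(n,\varepsilon)\ge(n\varepsilon^m)^{c\varepsilon^{1-m}}.$$

For $n\ge\varepsilon^{-2m}$, the two bounds match up to the constant in the exponent. Taking $\varepsilon=(3/n)^{1/m}$ gives $T_f\ge\exp(cn^{1-1/m})$ for large $n$. Hence no coupling in this class is polynomial in $n$ and $1/\varepsilon$ jointly.

Now suppose that $f_2(d_1,d_2)=a_1d_1+a_2d_2$, where the weights $a_1,a_2\ge0$ depend continuously on $(d_1,d_2)$. By the intermediate value theorem, $R(d)$ can be chosen on the segment $[0,d]$. Such couplings are not polynomial even for fixed $\varepsilon$.

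**Theorem 3.** Let $m\ge2$, $\varepsilon\le\varepsilon_0$ and $n\ge n_0$. If Assumption 2 holds with $R(d)\in[0,d]$ for all $d$, then
$$T_f(n,\varepsilon)\ge n^{c\ln n/\ln\ln n}.$$

Note that (4) requires the agents to know $n$ and $\varepsilon$ and to share coordinate directions. Theorem 1 guarantees accuracy $\varepsilon$ and does not assert exact asymptotic consensus. The lower bounds use graphs of in-degree at most two and inequality constraints, some with very small gradients. They are not claimed for problems with set constraints only. We do not know whether Theorem 3 is sharp.

*Example.* Consider the coupling of [3] with unit edge weights and, in discrete time, consensus gain at most $1/2$. Then $R(d)=d/2$. Let $n\ge3$ and $\varepsilon\le\varepsilon_0$. Agent 1 hears agent $n$, agent $n$ hears agent $n-1$, and each other agent $i$ hears agents $i-1$ and $n$. This is a graph of the kind used in [5].

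For a unit vector $w$, place agent $n$ at $0$ and agent $i<n$ at $2^{2-i}\varepsilon w$. Lemma B1 below, with $\nu=2^{3-n}\varepsilon$, gives $T_f\ge2^{n-5}/\varepsilon$. In the plane, (4) reduces the worst case to $(n/\varepsilon)^{O(1/\varepsilon)}$.

**Supporting information** Appendixes A–C follow the references.

## References

1. Nedić A, Ozdaglar A, Parrilo P A. Constrained consensus and optimization in multi-agent networks. IEEE Trans Automat Contr, 2010, 55: 922–938
2. Shi G, Johansson K H, Hong Y. Reaching an optimal consensus: dynamical systems that compute intersections of convex sets. IEEE Trans Automat Contr, 2013, 58: 610–622
3. Lu K H, Jing G S, Wang L. Distributed algorithms for solving the convex feasibility problems. Sci China Inf Sci, 2020, 63: 189201
4. Proskurnikov A V, Zabarianska I S. Alternating projection method for intersection of convex sets, multi-agent consensus algorithms, and averaging inequalities. Comput Math Math Phys, 2024, 64: 848–871
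5. Charron-Bost B, Függer M, Nowak T. Approximate consensus in highly dynamic networks: the role of averaging algorithms. arXiv:1408.0620
6. Charron-Bost B, Függer M, Nowak T. Multidimensional asymptotic consensus in dynamic networks. arXiv:1611.02496
7. Olshevsky A, Tsitsiklis J N. A lower bound for distributed averaging algorithms. arXiv:1003.5941
8. Kao H, Subramanian V. Nonlinear consensus for distributed optimization. arXiv:2303.06792
9. Moreau L. Stability of multiagent systems with time-dependent communication links. IEEE Trans Automat Contr, 2005, 50: 169–182
10. Deplano D, Franceschelli M, Giua A. Dynamic min and max consensus and size estimation of anonymous multiagent networks. IEEE Trans Automat Contr, 2023, 68: 202–213
11. Yen N D. Lipschitz continuity of solutions of variational inequalities with a parametric polyhedral constraint. Math Oper Res, 1995, 20: 695–708
12. Brézis H. Opérateurs Maximaux Monotones et Semi-groupes de Contractions dans les Espaces de Hilbert. Amsterdam: North-Holland, 1973

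## Appendix A  Proof of Theorem 1

**Lemma A1.** The set $\Pi(S)$ is nonempty.

*Proof.* By Farkas' lemma, it suffices to prove $\sum\lambda_kq_k\le\sum\lambda_kU_k$ on each extreme ray of the cone $\{\lambda\ge0:\sum\lambda_kv_k=0\}$.

The support of such a ray is a minimal dependent set of at most $m+1$ vectors. By Cramer's rule and Hadamard's inequality, the dependence between the corresponding integer vectors can be written with integer coefficients in $[1,(\sqrt mL)^m]$. These integer vectors have lengths in $[L,\sqrt mL]$. Hence $\sum_k\lambda_k\le\Lambda\lambda_j$ for every $j$ in the support.

For any $j$, choose $x\in S$ minimizing $\langle v_j,x\rangle$. Then
$$\sum\lambda_kU_k=\sum\lambda_k\big(U_k-\langle v_k,x\rangle\big)\ge\lambda_jW_j\ge0.$$
If $q_k$ vanishes on the support, we are done. Otherwise, let $j$ be the least index in the support with $q_j>0$. Since $q_k\le\delta_{j+1}$ for $k>j$,
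$$\sum\lambda_kq_k\le\lambda_j(W_j-\eta\delta_j)+\Lambda\lambda_j\delta_{j+1}=\lambda_jW_j.\qquad\square$$

The map $f^*$ commutes with translations, so $\chi_i=F_i-x_i$ with $F_i=f^*((x_j)_{j\in N_i})$. The $v_k$ include the coordinate vectors and their negatives. Therefore $f^*(S)$ lies in the bounding box of $S$, which gives Assumption 2 with $\gamma=1$ and $R(d)=f^*(0,d)$.

For a fixed matrix $A$, the projection of a point onto a nonempty polyhedron $\{x:Ax\le b\}$ is jointly Lipschitz in the point and $b$ [11]. Thus $f^*$ is Lipschitz with respect to the largest displacement of a point of $S$, with a constant depending only on $m$ and $\varepsilon$. System (2) is then a Lipschitz perturbation of a subgradient flow, so it has a unique global solution [12].

Take $z=0$. Set $\theta=\varepsilon/8$, $\sigma=1-\theta^2/2$ and $\|x\|_*=\max_k\langle v_k,x\rangle$. By rounding coordinates, every unit vector lies within $\sqrt m/L\le\theta$ of some $v_k$. Hence
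$$\sigma\|x\|\le\|x\|_*\le\|x\|.$$
Call a vector $\phi$ *inward at $x$* if $\langle\phi,x\rangle\le-\varepsilon\|\phi\|$.

**Lemma A2.** Let $0<V\le1.1$ and $Z_k=\{x:\|x\|_*\le V,\ \langle v_k,x\rangle\ge\sigma V\}$. Then $Z_k$ has diameter at most $\varepsilon/2$. If $\phi$ is inward at a point of $Z_k$, then $\langle v_k,\phi\rangle\le-\varepsilon\|\phi\|/4$.

*Proof.* For $x\in Z_k$, we have $\|x\|\le V/\sigma\le2$ and
$$\|x-Vv_k\|^2\le V^2(\sigma^{-2}-2\sigma+1)\le3\theta^2V^2.$$
This gives the diameter bound. Also $\langle v_k,x/\|x\|\rangle\ge\sigma^2\ge1-\theta^2$, so $x/\|x\|$ is within $\sqrt2\theta$ of $v_k$. Thus $\langle v_k,\phi\rangle\le(-\varepsilon/2+\sqrt2\theta)\|\phi\|\le-\varepsilon\|\phi\|/4$. $\square$

*Step 1: a Lyapunov function.* For every $z'\in B(0,\varepsilon)$, convexity gives
$$\langle r_i(x)+s_i(x),x-z'\rangle\ge\|r_i(x)\|^2+g_i^+(x).\tag{A1}$$
In (2), $\phi_i$ is therefore inward at $x_i$. In (3), put $\lambda=\beta\xi_i/(2\zeta_i)$ when $\zeta_i>0$. Since $\beta\le1$,
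$$\|\phi_i\|^2\le2\lambda^2\zeta_i\le\lambda\xi_i\le\langle\phi_i,z'-y_i\rangle.$$
Hence $\phi_i$ is inward at $x_i(t+1)$. In particular, $\|x_i(t+1)\|\le\|y_i\|$.

Let $V(t)=\max_i\|x_i(t)\|_*$. Then $V(0)\le1$ and $\|F_i\|_*\le V(t)$. In continuous time, Lemma A2 applied to a maximizing pair $(i,k)$ gives $\dot V\le0$ almost everywhere. In discrete time, the lemma applied at $x_i(t+1)$, with level $\|x_i(t+1)\|_*$, gives $\|x_i(t+1)\|_*\le\|y_i\|_*\le V(t)$. So $V(t)$ is nonincreasing, and all $x_i,y_i,F_i$ stay in $B(0,2)$.

*Step 2: depth below a facet.* Suppose the state at time $t_0$ is not an $\varepsilon$-solution, and put $V=V(t_0)$. Then $V\ge\varepsilon/4$, since otherwise all states lie in $B(0,\varepsilon/2)$. For small $c_0$, it follows that $\delta_1\le(1-\sigma)V$.

Fix $k$ and define
$$D(x)=\min\{1,(V-\langle v_k,x\rangle)/\delta_k\},\qquad D_i(t)=D(x_i(t)),\quad t\ge t_0.$$
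Then $0\le D_i\le1$, and $D_i<1$ implies $x_i\in Z_k$. By (4),
$$\langle v_k,F_i\rangle\le\max(U_k-W_k,\,U_k-\delta_k)+\eta\delta_k.$$
Together with $\|F_i\|_*\le V$, this yields
$$D(F_i)\ge(D_j-\eta)^+\qquad\text{for every }j\in N_i.\tag{A2}$$

In continuous time, Lemma A2 gives, almost everywhere,
$$\dot D_i\ge D(F_i)-D_i+\mathbf 1_{\{D_i<1\}}\frac{\varepsilon\|\phi_i\|}{4\delta_k}.\tag{A3}$$
Here we used that $\dot D_i=0$ almost everywhere on $\{D_i=1\}$. In discrete time, the lemma and the concavity of $D$ give
$$D_i(t+1)\ge\min\Big\{1,\ \frac{D_i(t)+D(F_i)}2+\frac{\varepsilon\|\phi_i\|}{4\delta_k}\Big\}.\tag{A4}$$

*Step 3: some agent attains depth 1.* We claim that $D_{i_0}(t_1)=1$ for some agent $i_0$ and some $t_1\in[t_0,t_0+1]$.

Suppose not. By Lemma A2, the states at $t_0$ are within $\varepsilon/2$ of each other. Some agent therefore has $e_i(x_i(t_0))>\varepsilon$, where $e_i=\max(\|r_i\|,g_i)$. The function $e_i$ is 1-Lipschitz on $B(0,2)$. Wherever $e_i\ge\varepsilon/2$ in this ball, we have $\xi_i\ge\varepsilon^2/8$, and (A1) gives $\|r_i+s_i\|\ge\varepsilon^2/16$.

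In (2), speeds are at most $4+3\tau$. Hence $\|\phi_i\|\ge\tau\varepsilon^2/16$ for a time $c\varepsilon\le1$. By (A3), $D_i$ then increases by more than 1 if $c_0$ is small, which is impossible.

In (3), $\|F_i-x_i\|_*\le\max_j\|x_j-x_i\|_*\le\varepsilon/2$, so $\|y_i-x_i\|\le\varepsilon/2$. Since $\zeta_i\le5$, we get $\|\phi_i\|\ge\beta\varepsilon^4/1280$. For small $c_0$, (A4) gives $D_i(t_0+1)=1$, again a contradiction.

*Step 4: propagation.* Let $\pi_t(l)=e^{-t}t^l/l!$ in continuous time and $\pi_t(l)=2^{-t}\binom tl$ in discrete time. Consider a walk $i_0,i_1,\dots,i_l$ in which each agent hears its predecessor. Induction using (A2)–(A4) gives
$$D_{i_l}(t_1+t)\ge\pi_t(l)-\eta t.$$
By repeating a cycle through $i_0$, every agent can be reached by such a walk with $n^2\le l\le n^2+n$.

Set $\Delta=n^2+1$ in continuous time and $\Delta=2n^2+1$ in discrete time. For these $l$ and for $t\in[\Delta-1,\Delta]$, Stirling's formula gives $\pi_t(l)\ge c_1/n$ with an absolute constant $c_1$. If $c_0\le c_1/6$, then $D_i(t_0+\Delta)\ge c_1/(2n)$ for all $i$. This holds for every $k$, so
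$$V(t_0+\Delta)\le V(t_0)-c_1\delta_K/(2n).$$

Among the times at which the state is not an $\varepsilon$-solution, a $\Delta$-separated subset therefore has at most $2n/(c_1\delta_K)$ elements. The $\Delta$-neighborhood of a maximal such subset covers all these times. Consequently,
$$T_{f^*}\le\frac{4n\Delta}{c_1\delta_K}\le(n/\varepsilon)^{C\varepsilon^{1-m}}.\qquad\blacksquare$$

## Appendix B  Proof of Theorem 2

We construct a formation of diameter greater than $\varepsilon$ that translates rigidly at a very small speed.

Put $\mu=18(1+1/\beta)\varepsilon$. Take $\varepsilon_0$ small enough that $\mu\le1/4$ and $9\varepsilon\le\tau$. Fix $0<\nu\le\varepsilon$ and a unit vector $w$, and define the convex cone
$$\mathcal C_w=\{d:\langle d,w\rangle\ge\mu\|d\|\}.$$
We place the nodes of a directed graph at points of $\mathbb R^m$, possibly coincident, and use two types of nodes.

- A *follower* at $p$ has one in-neighbor, at $p'$, with $p-p'+\nu w\in\mathcal C_w$. This holds in particular if $p-p'\in\mathcal C_w$.
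- A *mixer* has two in-neighbors, at $p'$ and $p'+d$ in this order, and sits at $p'+R(d)$.

A *block* has an *input* node with no in-neighbors and a different *output* node. All nodes except the input are followers or mixers, and every node lies on a walk from the input to the output. The *size* of a block counts all nodes except the input. Its *span* is the input position minus the output position.

Blocks can be translated. They can also be concatenated by identifying an output with an input, and then sizes and spans add. A *lift of height $h>0$* is a block of span $hw$ whose nodes lie within $2\varepsilon$ of the segment from its output to its input.

**Lemma B1.** Under Assumption 2, if there is a lift of size at most $n-1$ and height in $(\varepsilon,2\varepsilon]$, then $T_f(n,\varepsilon)\ge1/(4\nu)$.

*Proof.* Put the output at $0$. Join it to the input by a directed path, with any new nodes placed at the input position, so that there are exactly $n$ nodes. The graph is now strongly connected, every node is a follower or a mixer, and all positions satisfy $\|p_i\|\le4\varepsilon$.

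Let $\psi_i=\nu w-\chi_i$, evaluated at these positions. A mixer has $\psi_i=\nu w$. A follower has
$$\psi_i=\gamma\,(p-p'+\nu w)+(1-\gamma)\nu w$$
for some $\gamma\in[0,1]$. In both cases $\psi_i\in\mathcal C_w$ and $\|\psi_i\|\le9\varepsilon$.

Take $z=\frac34w$ and $X_i=\mathbb R^m$. We choose the $g_i$ so that, for $0\le t\le1/(4\nu)$,
$$x_i(t)=p_i+\nu tw\ \text{ solves (2)},\qquad x_i(t)=p_i+\tfrac12\nu tw\ \text{ solves (3)}.$$
The terms $\chi_i$ are constant along these motions. It therefore suffices to arrange $\phi_i=\psi_i$ in (2) and $\phi_i=\psi_i/2$ in (3). The points at which $\phi_i$ is evaluated lie within $8\varepsilon$ of the segment $[0,w/4]$.

If $\psi_i=0$, take $g_i=0$. Otherwise, let
$$\ell_i(x)=\langle\psi_i/\|\psi_i\|,\,z-x\rangle-\varepsilon.$$
This function is nonpositive on $B(z,\varepsilon)$. At all evaluation points it is at least $\mu/2-9\varepsilon\ge\|\psi_i\|/\beta$.

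For (2), take $g_i=\|\psi_i\|\ell_i/\tau$. For (3), take a small positive multiple of $E(\beta\ell_i/\|\psi_i\|)$, where $E(s)=s$ for $s\le1$ and $E(s)=e^{s-1}$ for $s\ge1$. The function $E$ is convex, and $E=E'$ on $[1,\infty)$, which gives $\phi_i=\psi_i/2$.

Assumption 1 holds in both cases, and the input and output remain more than $\varepsilon$ apart. $\square$

**Lemma B2.** For $m\ge2$ there is $c_m>0$ with the following property. Let $w_0,\dots,w_m$ be unit vectors with $\|w_i\pm w_j\|\ge\alpha$ for $i\ne j$. For any map $R$ and any $\rho>0$, there are an index $i$ and a vector $d$ with $\|d\|\le\rho$ such that
$$|\langle R(d),w_i\rangle-\langle d,w_i\rangle^+|\ge c_m\alpha\rho.$$

*Proof.* After relabeling, write $\sum\lambda_iw_i=0$ with $\lambda_0=1$ and $|\lambda_i|\le1$. For $i\ge1$, the projection of $w_i$ onto $w_0^\perp$ has length at least $\alpha/2$. A union bound for a random unit vector in $w_0^\perp$ gives a unit vector $u\perp w_0$ with $|\langle u,w_i\rangle|\ge t$ for all $i\ge1$, where $t=c\alpha\le1$.

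Let $G(d)=\sum\lambda_i\langle d,w_i\rangle^+$. On the segment with endpoints $\frac\rho2(u\pm tw_0)$, every term with $i\ge1$ is affine. The second difference of $G$ over the endpoints and the midpoint therefore equals $\rho t/2$. At one of these three points, $|G(d)|\ge\rho t/8$. Since $\sum\lambda_i\langle R(d),w_i\rangle=0$, one of the $m+1$ errors is at least $\rho t/(8(m+1))$. $\square$

*Proof of Theorem 2.* Set
$$Q=n\varepsilon^m\ge3,\qquad H=c_2\varepsilon^{1-m}\ln Q,\qquad\nu=\varepsilon e^{-H},\qquad J=\lfloor(n-1)/8\rfloor,$$
where $c_2\le1/2$ is fixed below. For small $\varepsilon_0$, we have $1\le H\le J$ and $J\ge n/16$.

Since $1/(4\nu)\ge e^H$, it suffices to find a direction $w$ to which Lemma B1 applies. Suppose there is none.

For $1\le k\le n-1$, let $a_w(k)$ be the supremum of the heights $h\le2\varepsilon$ of lifts of size at most $k$ in direction $w$. A single follower gives height $\nu$, so $\nu\le a_w(k)\le\varepsilon$. By concatenation, $a_w$ is superadditive in this range of $k$.

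*Step 1: two constructions.* Let $\|d\|\le\varepsilon/2$, and write
$$h_+=\max(0,\langle d,w\rangle),\quad h_-=\min(0,\langle d,w\rangle),\quad Y=\langle R(d),w\rangle,\quad b=2\mu\|d\|.$$
A vector belongs to $\mathcal C_w$ if its $w$-component is at least $b$ and its orthogonal component has length at most $\|d\|$. This justifies every follower below. All newly placed nodes lie within $3\|d\|\le2\varepsilon$ of the new input.

First, let an input at $(h_--b)w$ feed two followers at $0$ and $d$. They feed a mixer at $R(d)$, which feeds an output follower at $(Y+b)w$. If $h_--Y-2b>0$, this is a lift of that height, which is at most $\|d\|$. Hence $h_--Y\le2b+a_w(4)$. Applying this inequality to $-w$ gives
$$Y-h_+\le2b+a_{-w}(4).\tag{B1}$$

Second, take a lift of size at most $k\le n-5$ and height $h\in[2\|d\|,\varepsilon]$. Use the same four nodes, and identify the follower at $(Y+b)w$ with the input of this lift. A new input at $(h_+-b)w$ feeds the one of the two followers at $0,d$ whose $w$-coordinate is $h_+$. The other is fed by the output of the lift, which is at $(Y+b-h)w$. This link is allowed because
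$$Y-h_-+2b\le2\|d\|\le h.$$
If $h_+-Y-2b>0$, the new output-to-input segment contains the old one. We then obtain a lift of size at most $k+4$ and height $h+h_+-Y-2b\le2\varepsilon$. Consequently,
$$h_+-Y\le2b+a_w(k+4)-a_w(k)\qquad\text{if }2\|d\|<a_w(k).\tag{B2}$$

*Step 2: a scale for each direction.* Let $A(k)=\max(a_w(k),a_{-w}(k))$. Since $A(8J)/A(4J)\le e^H$, some $k\in\{4J,4J+4,\dots,8J-4\}$ satisfies
$$A(k+4)\le e^{H/J}A(k)\le(1+2H/J)A(k).$$
Replace $w$ by $-w$ if necessary so that $\rho_w:=a_w(k)=A(k)$. Superadditivity gives $a_{-w}(4)\le\rho_w/J$. By (B1) and (B2),
$$|\langle R(d),w\rangle-\langle d,w\rangle^+|\le4\mu\|d\|+2H\rho_w/J\qquad\text{for }\|d\|<\rho_w/2.\tag{B3}$$

*Step 3: counting scales.* Put $\alpha=7\mu/c_m$. For small $\varepsilon_0$, a volume argument gives $Pm+1$ unit vectors with $\|w\pm w'\|\ge\alpha$ for all distinct pairs, where $P\ge c_3\varepsilon^{1-m}$. Choose their signs as in Step 2.

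Take any $m+1$ of these vectors, and let $\rho_{\min}$ and $\rho_{\max}$ be their smallest and largest scales. Lemma B2 with $\rho=\rho_{\min}/3$, together with (B3), yields
$$\tfrac73\mu\rho_{\min}\le\tfrac43\mu\rho_{\min}+2H\rho_{\max}/J.$$
Therefore
$$\frac{\rho_{\max}}{\rho_{\min}}\ge\frac{\mu J}{2H}\ge\frac{Q}{2c_2\ln Q}\ge\sqrt Q.$$
All $Pm+1$ scales lie in $[\nu,\varepsilon]$. Sorting them gives $e^H\ge Q^{P/2}$, so $c_2\ge c_3/2$. The choice $c_2=\min(1/2,c_3/4)$ is a contradiction. $\blacksquare$

## Appendix C  Proof of Theorem 3

Write $R(d)=\omega(d)d$ with $0\le\omega(d)\le1$, and work in a fixed plane through the origin. Put $M=n^{1/8}$ and $\ell=\varepsilon/M^2$. The speed $\nu\le2\ell$ will be chosen below.

Call a block *short* if every link has length at most $\ell$ and every follower is within $\nu/2$ of its in-neighbor. Since $\mu\le1/4$, such followers are allowed for every direction $w$.

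Let $\kappa(d)$ be the least size of a short block with span $d$. Then $\kappa$ is subadditive, and $\kappa(d)=1$ for $\|d\|\le\nu/2$. The input of a block can be turned into a mixer that hears the output and a new input. Using the two orders of these neighbors gives, for $\|d\|\le\ell$,
$$\kappa(d)\le1+\kappa(\omega(d)d),\qquad\kappa(-d)\le1+\kappa\big(-(1-\omega(d))d\big).\tag{C1}$$

**Lemma C1.** Let $M\ge3$, and let $\Omega=-\Omega$ be a planar convex body with $M\Omega\subset B(0,\ell)$. Suppose $\kappa\le\lambda$ on $\Omega$, where $\lambda\ge M$. Then there is a symmetric convex body $\Omega'\subset M\Omega$ such that
$$\operatorname{area}\Omega'\ge\tfrac M2\operatorname{area}\Omega,\qquad\kappa\le C_1\lambda\ln M\ \text{ on }\Omega',$$
where $C_1\ge3$ is an absolute constant.

*Proof.* Fix $u\in\partial\Omega$ and abbreviate $\kappa(tu)$ to $\kappa(t)$. By (C1), for each $t\in(0,M]$ and either choice of sign,
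$$\kappa(\mp t)\le\lambda+1,\quad\text{or}\quad\kappa(\pm t)\le1+\kappa(\pm t')\ \text{ for some }0\le t'<t-1.\tag{C2}$$

Suppose $\kappa\le k$ on $[-a,b]$, where $1\le a\le b<M$. Define
$$b'=\inf\big(\{t\in(b,M]:\kappa(-t)\le\lambda+1\}\cup\{M\}\big).$$
Iterating (C2) shows that $\kappa\le k+M$ on $[-a,b')$. If $b'=M$, stop.

Otherwise, choose $t\in[b',b'+1)$ with $\kappa(-t)\le\lambda+1$. Subadditivity gives $\kappa\le k+3\lambda$ on $[-a-t,b'-t)$, an interval containing $[-a-b,-1]$. Thus $\kappa\le k+3\lambda$ on $[-a-b,b]$. Reverse the sign and repeat with $(a,b)$ replaced by $(b,a+b)$, stopping if $a+b\ge M$.

Starting from $a=b=1$, this Fibonacci recursion ends after $O(\ln M)$ rounds. Hence $\kappa\le\lambda':=C\lambda\ln M$ on $[0,M)u$ or on $-[0,M)u$.

Let $\Gamma$ be the set of $u\in\partial\Omega$ for which the first alternative holds. Then $\partial\Omega=\Gamma\cup(-\Gamma)$. Since $\partial\Omega$ is connected, some $u$ lies in the closures of both sets.

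For this $u$, every point of $[-M,M]u$ is a limit of points where $\kappa\le\lambda'$. As $\Omega$ contains a neighborhood of $0$, we get $\kappa\le\lambda'+\lambda$ on this segment. Therefore $\kappa\le\lambda'+2\lambda$ on
$$\Omega'=\operatorname{conv}(\Omega\cup\{\pm Mu\})\subset\Omega+[-M,M]u.$$

Let $p\in\Omega$ be a point farthest from the line $\mathbb Ru$, at distance $h$. By symmetry and convexity, chords of $\Omega$ parallel to $u$ have length at most $2\|u\|$. Thus $\operatorname{area}\Omega\le4h\|u\|$. The body $\Omega'$ contains the parallelogram with vertices $\pm Mu$ and $\pm p$, whose area is $2Mh\|u\|$. $\square$

*Proof of Theorem 3.* Set
$$J=\Big\lfloor\frac{\ln M}{\ln(C_1\ln M)}\Big\rfloor,\qquad\nu=2\ell\,(M/2)^{-J/2}.$$
Start with the disc of radius $\nu/2$ and $\lambda=M$. Apply Lemma C1 as long as $M\Omega\subset B(0,\ell)$. After $J$ applications the area would be at least $\pi\ell^2$, so the process stops after at most $J$ applications. The last body contains a vector $d$ with
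$$\ell/M<\|d\|\le\ell,\qquad\kappa(d)\le M(C_1\ln M)^J\le M^2.$$

All nodes of the corresponding block lie within $M^2\ell=\varepsilon$ of its input. Concatenate $\lfloor\varepsilon/\|d\|\rfloor+1\le M^3+1$ copies. The result is a lift in direction $w=d/\|d\|$, with height in $(\varepsilon,2\varepsilon]$ and size at most $2M^5\le n-1$. For $n\ge n_0$, Lemma B1 gives
$$T_f(n,\varepsilon)\ge\frac{(M/2)^{J/2}}{8\ell}\ge n^{c\ln n/\ln\ln n}.\qquad\blacksquare$$
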